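\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\kmin}{k_{\mathrm{min}}}
\newcommand{\kmax}{k_{\mathrm{max}}}

\title{Large Deviations and First-Order Dynamical Phase Transitions\\ for Random Walks on Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the large deviations of time averages of bounded functions of the degree along a simple random walk on the giant component of a sparse random graph. The graph is Erd\H{o}s-R\'enyi, or has prescribed degrees at most $\log N$ whose limiting law has a finite third moment. The rate function is the same however the observation time diverges with $N$. It comes from the top eigenvalue of the tilted transition matrix, whose limit is either a cavity value or an explicit value due to rare subtrees. For bounded degrees, all at least three, we prove that the passage between the two is a localisation transition of the top eigenvector, that it is of first order for almost every observable, and that the speed of the conditioned walk obeys a lever rule at coexistence. For the mean degree visited on an Erd\H{o}s-R\'enyi graph we obtain the rate function in closed form: it does not depend on the connectivity, and the transition sits exactly at zero tilt.
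\end{abstract}

\tableofcontents

\section{Introduction}

Random walks are a basic model of transport and search on networks. The rare fluctuations of a quantity accumulated along a walk are encoded in a top eigenpair problem. One multiplies the transition matrix by an exponential weight. The logarithm of the largest eigenvalue of this \emph{tilted} matrix is then the scaled cumulant generating function \cite{Touchette}, and the top eigenvector describes where the walk goes in order to produce the fluctuation. On a finite connected graph the eigenvalue is analytic in the tilt. A singularity that appears as the number $N$ of nodes diverges is called a \emph{dynamical phase transition}, and it is of first order if the derivative jumps.

De Bacco, Guggiola, K\"uhn and Paga \cite{DeBacco} studied this problem on sparse random graphs and reported localisation and mode-switching transitions. Coghi, Morand and Touchette \cite{Coghi} found numerical evidence of a transition for the mean degree visited on an Erd\H{o}s-R\'enyi (E-R) graph, which now serves as a test case for rare-event algorithms \cite{Cloete}. Carugno, Vivo and Coghi \cite{Carugno} established a first-order transition on two solvable deterministic graphs, in support of the view that one occurs on random graphs. To our knowledge, for the random graphs themselves neither the limiting generating function nor the order of the transition has been established.

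The natural tool is the cavity method for the top eigenpair, due to Kabashima, Takahashi and Watanabe \cite{Kabashima} and developed by Susca, Vivo and K\"uhn \cite{Susca}. The latter work is our starting point. It identifies the top eigenvalue as the parameter at which a weighted non-backtracking recursion is marginally stable, and it proposes tilted Markov matrices as the next application. This criterion has a competitor, the edge of the spectrum produced by rare regions. For the Anderson model on random regular graphs the competition was analysed heuristically by Biroli, Semerjian and Tarzia \cite{Biroli}. The closest rigorous results we know are of two kinds. Dembo, Gantert, Peres and Zeitouni \cite{DGPZ} proved that quenched and annealed large deviations of the speed coincide on Galton-Watson trees. Louvaris, Wise and Yehuda \cite{Louvaris} found the top eigenvalue of the unweighted non-backtracking matrix of the configuration model.

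Here we solve the problem for all bounded functions of the degree, under the assumptions on the degree sequence given in Section \ref{sec:model}. We prove the cavity criterion and find its exact range of validity. We then prove a full large deviation principle, including the affine parts of the rate function that the G\"artner-Ellis theorem does not reach. It holds for times much shorter than, comparable to, or much longer than the mixing time. When all degrees are at least three, the generating function has a corner at every point where the cavity branch ends. When degree one or two is present, as in E-R graphs, there is a corner already at zero tilt.

Section \ref{sec:form} defines the model and states the results. Section \ref{sec:cavity} analyses the cavity equations. Sections \ref{sec:eig} and \ref{sec:ldp} treat the largest eigenvalue and the large deviation principle, and Section \ref{sec:dpt} treats the transition. Section \ref{sec:app} applies the results to the mean degree and to adjacency matrices, and Section \ref{sec:concl} concludes. The main estimate on the finite graph is proved in Appendix \ref{app}.

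\section{Formulation of the problem}\label{sec:form}

\subsection{The model}\label{sec:model}

Let $p(k)$ be a probability distribution on $\{1,2,\dots\}$ with finite third moment, support $\K$ and $\kmin=\min\K$. Put
\[
r(k)=\frac{kp(k)}{\langle k\rangle},\qquad \mu=\sum_k (k-1)r(k),
\]
and assume $\mu>1$. We consider a uniformly random simple graph on $N$ nodes with prescribed degrees $k_x\in\K$, $k_x\le\log N$. The empirical degree distribution is assumed to converge to $p$, together with its second moment. The E-R graph with fixed mean degree $c>1$ is included, by deleting isolated nodes and conditioning on the degrees. We write w.h.p.\ for ``with probability tending to one'', and $C$ for constants independent of $N$.

Let $A$ be the adjacency matrix of the largest component, $(X_t)$ the simple random walk on it, and $\pi(x)\propto k_x$ its stationary law. The symbols $P_x,E_x,P_\pi,E_\pi$ refer to the walk on a \emph{fixed} graph. For $f:\K\to\R^d$ and a tilt $u:\K\to\R$ set
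\[
C_T=\frac1T\sum_{t=0}^{T-1}f(k_{X_t}),\qquad S_T=\sum_{t=0}^{T-1}u_{k_{X_t}},\qquad b_k=k\,\e^{-u_k}.
\]
Tilts are bounded unless stated otherwise, and $\|u\|$ is the supremum norm. We abbreviate $u_x=u_{k_x}$ and $b_x=b_{k_x}$, and $u-t$ means that the constant $t$ is subtracted from every entry. The tilted matrix and its symmetrised form are
\[
M_{xy}=\frac{A_{xy}}{b_x},\qquad J_{xy}=\frac{A_{xy}}{\sqrt{b_xb_y}}.
\]
Let $\lambda_1(u)$ be their largest eigenvalue and $v$ the positive unit top eigenvector of $J$. We have $E_x\e^{S_T}=(M^T1)(x)$ and
\begin{equation}\label{eq:spectral}
E_\pi\e^{S_T}=\big(\sqrt\pi\,\e^{u/2},J^{T-1}\sqrt\pi\,\e^{u/2}\big)\le \e^{\sup u}\lambda_1(u)^{T-1}.
\end{equation}

Let $T=T_N\to\infty$. We say that $C_T$ satisfies the \emph{large deviation principle} (LDP) with rate $I$ if, for each open $O$, closed $F$ and $\epsilon>0$, w.h.p.
\[
\frac1T\log P(C_T\in O)\ge-\inf_O I-\epsilon,\qquad
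\frac1T\log P(C_T\in F)\le-\min\{\inf_F I,1/\epsilon\}+\epsilon .
\]
This is required both for $P=P_\pi$ and for $P=P_x$, for all $x$ outside a set of $\pi$-measure $o(1)$.

\subsection{The two branches}

The first branch is explicit. Let
\begin{equation}\label{eq:psiloc}
\varphi_k(\theta)=\log\frac{\e^\theta+(k-1)\e^{-\theta}}{k},\qquad
\psi_\loc(u)=\min_{\theta\in\R}\ \sup_{k\in\K}\,[u_k+\varphi_k(\theta)] .
\end{equation}
Note that $|\varphi_k'|\le1$ and $0\le\varphi_k''\le1$, and that $\psi_\loc$ is convex and increasing. The function $h(\theta)=\sup_k\e^{u_k+\varphi_k(\theta)}$ diverges at $\pm\infty$ and obeys $h(\theta+\delta)+h(\theta-\delta)\ge2h(\theta)\cosh\delta$. Hence the minimiser $\theta(u)$ is unique and continuous in $u$. If $\kmin\ge3$, then $\theta(u)\ge\frac12\log2$ for every $u$.

The second branch comes from the cavity equations. For $\omega>1$, call $u$ \emph{$\omega$-admissible} if
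\begin{equation}\label{eq:adm}
b_k\ge\omega+\frac{k-1}{\omega}\qquad\text{for all }k\in\K,
\end{equation}
and \emph{strictly} so if $u+\delta$ is $\omega$-admissible for some $\delta>0$. For admissible $u$, let $g\in(0,1/\omega]$ have the law obtained by iterating
\[
g\stackrel{\mathrm d}{=}\Big(b_k-\sum_{\ell=1}^{k-1}g_\ell\Big)^{-1},\qquad k\sim r,
\]
starting from zero, where the $g_\ell$ are independent copies of $g$. Let $m(u)$ be the largest eigenvalue on $\ell^2$ of the symmetric matrix
\begin{equation}\label{eq:L}
\Lc_{ij}=\binom{i+j}{i}\sum_{k\ge2}(k-1)r(k)\,\E\big[\beta_k^{-i-j-1}\big],\qquad
\beta_k=b_k-\sum_{\ell=1}^{k-2}g_\ell,\qquad i,j\ge0 .
\end{equation}
Lemma \ref{lem:m} shows that $m(u)$ is well defined and is the growth rate of the mean cavity bias field of \cite{Susca}.

If $\theta(u)>0$, then $u-t$ is $\e^{\theta(u)}$-admissible for $t\ge\psi_\loc(u)$, and strictly so for $t>\psi_\loc(u)$. In this case we call $u$ \emph{delocalised}, \emph{critical} or \emph{localised} according as $m(u-\psi_\loc(u))$ is larger than, equal to, or smaller than one. Define
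\begin{equation}\label{eq:psi}
\psi(u)=\begin{cases}
\text{the unique }t>\psi_\loc(u)\text{ with }m(u-t)=1,& u\text{ delocalised},\\
\psi_\loc(u),&\text{in all other cases.}
\end{cases}
\end{equation}

\subsection{Main results}

\begin{theorem}\label{thm:main}
For every bounded $u$, $\log\lambda_1(u)\to\psi(u)$ in probability. For every bounded $f:\K\to\R^d$ and every sequence $T_N\to\infty$, the average $C_T$ satisfies the LDP with rate
\[
I(a)=\sup_{s\in\R^d}\,[s\cdot a-\Psi(s)],\qquad \Psi(s)=\psi(s\cdot f).
\]
\end{theorem}

In particular $\psi$ is convex, increasing and $1$-Lipschitz, with $\psi(0)=0$. The delocalised tilts form the open set $\{\psi>\psi_\loc\}$.

\begin{theorem}\label{thm:order}
\begin{enumerate}
\item[(a)] On the delocalised set, $\psi$ is real analytic along every finite-dimensional affine subspace. Among tilts with $\theta(u)>0$, the boundary of this set consists exactly of the critical tilts.
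\item[(b)] If $u$ is critical, there is a probability vector $\nu_*$ on $\K$ with positive entries such that, for every bounded $\xi$,
\begin{equation}\label{eq:corner}
\psi(u+\eta\xi)=\max\{\psi_\loc(u+\eta\xi),\ \psi(u)+\eta\,\nu_*\cdot\xi\}+o(\eta).
\end{equation}
For some $\xi$, the left derivative at $\eta=0$ is zero and the right derivative is positive.
\item[(c)] Let $\K$ be finite and $\kmin\ge3$. Then $u=0$ is delocalised. For Lebesgue-almost every $f\in\R^\K$, the derivative of $s\mapsto\psi(sf)$ jumps at every boundary point of $\{s:sf\text{ is delocalised}\}$.
\item[(d)] If $\kmin\le2$, the derivative of $s\mapsto\psi(sf)$ jumps at $s=0$ for $f(k)=1-2/k$.
\end{enumerate}
\end{theorem}

The next result describes the phases. Let $L_T(k)$ be the fraction of the times $t<T$ spent at nodes of degree $k$. Let $D_T$ be the length of the path $X_0,\dots,X_T$ after all backtracking steps have been erased, that is, the distance travelled in the universal cover. We write $\partial\psi$ for the subdifferential.

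\begin{theorem}\label{thm:phases}
Let $\K$ be finite and $\theta(u)>0$.
\begin{enumerate}
\item[(a)] If $u$ is delocalised, there are $C,\chi>0$ such that w.h.p.\ $\sum_{x\in U}v_x^2\le C(|U|/N)^\chi$ for all sets $U$ of nodes. If $u$ is localised, then w.h.p.\ some set of $o(N)$ nodes carries mass $1-o(1)$ of $v^2$.
\item[(b)] Let $\nu\in\partial\psi(u)$ and $T_N\to\infty$. There is a number $\sigma$ such that for each $\epsilon>0$ and all small enough $\delta>0$,
\[
P_\pi\big(|D_T/T-\sigma|>\epsilon\ \big|\ |L_T-\nu|<\delta\big)\to0\quad\text{in probability.}
\]
If $u$ is localised, $\sigma=0$. If $u$ is delocalised, $\sigma$ is the positive number $\sigma_*$ defined in \eqref{eq:nustar}. If $u$ is critical, then $\nu=\alpha\nu_*+(1-\alpha)\nu'$ with $\nu'\in\partial\psi_\loc(u)$ and a unique $\alpha\in[0,1]$, and the lever rule $\sigma=\alpha\sigma_*$ holds.
\end{enumerate}
\end{theorem}

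For the observable most studied in the literature we can be more explicit.

\begin{theorem}\label{thm:degree}
Let $f(k)=k$, and let $\Psi(s)$ denote the limit in probability of $\log\lambda_1(sf)$.
\begin{enumerate}
\item[(a)] For the E-R graph with any fixed $c>1$, $\Psi(s)=s-\frac12\log(2\e^{-s}-1)$ for $s\le0$ and $\Psi(s)=\infty$ for $s>0$. For every $T_N\to\infty$ the LDP holds with
\[
I(a)=\begin{cases}\infty,&a<3/2,\\ (a-\frac32)\log(2a-3)-(a-1)\log(a-1),&3/2\le a\le2,\\ 0,&a\ge2.\end{cases}
\]
\item[(b)] Let $\K$ be finite, $\kmin\ge3$ and $r(\kmin)\sqrt{\kmin-1}<1$. There is $s_-<0$ such that $\Psi$ is analytic on $(s_-,0]$, $\Psi'$ jumps at $s_-$, and
\[
\Psi(s)=s\kmin+\log\frac{2\sqrt{\kmin-1}}{\kmin}\qquad(s\le s_-).
\]
\item[(c)] Let $\K=\{k_1,k_2\}$ with $3\le k_1<k_2$ and $\mu^2\le k_2-1$. For $s\ge0$, the tilt $sf$ is delocalised if and only if
\[
s<s_+=\frac1{k_2-k_1}\log\frac{k_2(\mu^2+k_1-1)}{k_1(\mu^2+k_2-1)},
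\]
and $\Psi'$ jumps at $s_+$.
\end{enumerate}
\end{theorem}

\section{Cavity approach}\label{sec:cavity}

\subsection{Single instance}

In a \emph{planted} tree, each node $x$, including the root, has a degree $k_x\in\K$ and $k_x-1$ children. The root is generation zero, and $y\le z$ means that $y$ lies on the path from the root to $z$. Let $u$ be $\omega$-admissible. The cavity recursions are
\begin{equation}\label{eq:cav}
g_x=\Big(b_x-\sum_{y}g_y\Big)^{-1},\qquad Z_{n+1}(x)=g_x\sum_yZ_n(y),\qquad Z_0(x)=1,
\end{equation}
where $y$ runs over the children of $x$. In the notation of \cite{Susca}, $g$ is $1/\Omega$ and $Z_n$ is the $n$-th iterate of $H/\Omega$. By \eqref{eq:adm}, the first recursion is increasing and preserves $[0,1/\omega]$. We take $g_x$ to be the limit of its iterates started from zero.

Give a walk the weight $\prod 1/b_y$, the product being over all its visits to nodes. Then $g_x$ is the total weight of the walks from $x$ to $x$ that stay among $x$ and its descendants. Decomposing at last exits, the walks from the root to $z$ have total weight $\prod_{y\le z}g_y$.

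Now let $o$ be a node of an ordinary tree with degrees in $\K$, such as the universal cover of our graph. Each neighbour of $o$ is the root of a planted tree. The same decomposition gives
\[
\sum_{T\ge0}E_o[\e^{S_T};D_T=n]=\Big(b_o-\sum_{y\sim o}g_y\Big)^{-1}\sum_{z:\,\mathrm{dist}(o,z)=n}b_z\prod_{o<y\le z}g_y .
\]
Suppose that $u$ is strictly admissible or that $\K$ is finite. Then $b_k-k/\omega\ge b_k/C$ and $1\le b_zg_z\le C$. The term $n=0$ is therefore bounded, and for $n\ge1$
\begin{equation}\label{eq:walksum}
\sum_{T\ge0}E_o[\e^{S_T};D_T=n]\le\frac{C}{k_o}\sum_{y\sim o}Z_{n-1}(y).
\end{equation}

\subsection{Thermodynamic limit}

Let the degrees of the planted tree be independent with law $r$. We write $g$ and $Z_n$ for the values at the root.

\begin{lemma}\label{lem:m}
Let $u$ be $\omega$-admissible. Then $\Lc$ is a Hilbert-Schmidt operator, its largest eigenvalue $m(u)$ is simple, and
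\begin{equation}\label{eq:growth}
C^{-1}m(u)^n\le\E Z_n\le Cm(u)^n,\qquad
m(u)\le\sum_k\frac{(k-1)r(k)}{b_k-(k-1)/\omega}\le\frac\mu\omega .
\end{equation}
For $t\ge0$, $m(u-t)$ is continuous in $t$ and at most $\e^{-t}m(u)$. Near a strictly admissible tilt, $m$ is analytic along finite-dimensional affine subspaces.
\end{lemma}

\begin{proof}
By \eqref{eq:adm}, $\beta_k\ge\omega+1/\omega>2$. Let $B(\beta)_{ij}=\binom{i+j}{i}\beta^{-i-j-1}$. Since $\sum_i\binom ni^2\le4^n$, the matrix $B(\beta)$ and its first two derivatives have bounded Hilbert-Schmidt norm on $|\beta|\ge\beta_0$, for any $\beta_0>2$. The identity $\binom{i+j}i=\sum_l\binom il\binom jl$ shows that $\Lc$ is positive semidefinite. Its entries are positive, so its largest eigenvalue is simple and has a positive eigenvector.

Identify a sequence $(h_i)$ with the function $h(x)=\sum_ih_ix^i$. The binomial series gives
\[
(\Lc h)(x)=\sum_k(k-1)r(k)\,\E\Big[\frac1{\beta_k-x}\,h\Big(\frac1{\beta_k-x}\Big)\Big],
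\]
a transfer operator of the kind used for continued fractions \cite{Mayer}. Singling out one child in \eqref{eq:cav}, we get $\E[Z_{n+1}h(g)]=\E[Z_n(\Lc h)(g)]$. Hence $\E Z_n=\sum_i\E[g^i](\Lc^n)_{i0}$. This lies between $(\Lc^n)_{00}\ge m^n/C$ and $Cm^n$. The upper bound on $m$ follows from $g_x\le(b_x-(k_x-1)/\omega)^{-1}$.

The walk expansion shows that $g(u-t)\le\e^{-t}g(u)$ and that $g(u-t)\uparrow g(u)$ as $t\downarrow0$. This gives $m(u-t)\le\e^{-t}m(u)$ and continuity at $t=0$.

Finally, let $u+\delta$ be $\omega$-admissible. For complex $\xi$ with $\|\xi\|<\delta$, the walk expansion of $g(u+\xi)$ converges absolutely and is bounded by one. By Cauchy's estimate, $\beta_k$ changes by $O(k\|\xi\|)$ for small $\xi$, whereas $\beta_k(u)\ge\omega+1/\omega+k/C$. Thus $\Lc$ is holomorphic for small $\xi$, and so is its simple isolated eigenvalue. This also gives continuity at $t>0$.
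\end{proof}

The key to the order of the transition is that $m$ keeps a \emph{finite} gradient at the boundary of the admissible set, provided that $m\le1$ there.

\begin{lemma}\label{lem:grad}
Let $u$ be admissible with $m(u)\le1$. There is a summable vector $\gamma$ on $\K$ with positive entries such that, for each $\omega_0>1$,
\begin{equation}\label{eq:grad}
\log m(u')=\log m(u)+\gamma\cdot(u'-u)+o(\|u'-u\|)
\end{equation}
as $u'\to u$ through tilts that are $\omega'$-admissible for some $\omega'\ge\omega_0$.
\end{lemma}

\begin{proof}
Primes refer to $u'$. Subtracting the two recursions gives
\begin{equation}\label{eq:diff}
g'_x-g_x=g_xg'_x\Big[b_x-b'_x+\sum_y(g'_y-g_y)\Big].
\end{equation}
After $n$ iterations the remainder is at most $\omega_0^{-n}Z_n$, which tends to zero in $L^1$ by \eqref{eq:growth}. Therefore
\[
g'-g=\sum_z\big(1-\e^{-(u'_z-u_z)}\big)\,b_z\prod_{y\le z}g_yg'_y .
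\]
Since $b_zg_z\le1+(k_z-1)g_z$, the terms of generation $n$ have total absolute value at most $2\|u'-u\|\,\omega_0^{-n}(Z_n+Z_{n+1})$. The sum over $n$ of $\omega_0^{-n}(Z_n+Z_{n+1})$ is integrable and does not depend on $u'$. It follows that $g'_y\to g_y$ for every $y$. Dominated convergence then gives
\[
g'-g=\sum_z(u'_z-u_z)\,b_z\prod_{y\le z}g_y^2+o(\|u'-u\|)\quad\text{in }L^1 .
\]
As $\sum_kk^2r(k)<\infty$, the variables $\beta_k$ have a similar dominated expansion in $L^1$ of the measure used in \eqref{eq:L}. The bounds on the derivatives of $B$ give a first-order expansion of $\Lc$ in norm, and hence of its simple top eigenvalue.

The linear term has the form $\gamma\cdot(u'-u)$ with $\gamma\ge0$ summable. The entries of $-B'(\beta)$ and of the top eigenvector are positive. So $\gamma_j>0$ as soon as $\partial\beta_k/\partial u_j<0$ with positive probability for some $k$. This holds for any $k\ge3$ in $\K$, because the root of one of the $k-2$ side trees may have degree $j$. Such a $k$ exists since $\mu>1$.
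\end{proof}

If $u$ is delocalised or critical, we apply the lemma at $u-\psi(u)$, where $m=1$, and define
\begin{equation}\label{eq:nustar}
\sigma_*=\Big(\sum_k\gamma_k\Big)^{-1},\qquad \nu_*=\sigma_*\gamma .
\end{equation}

One family of tilts can be solved exactly. Let $u=-\varphi(\theta)$ with $\theta>0$. Then \eqref{eq:adm} is an equality for $\omega=\e^\theta$, and the constant $\e^{-\theta}$ solves the first recursion in \eqref{eq:cav}. Iterating \eqref{eq:diff} with this solution as $g'$ gives $0\le\e^{-\theta}-g\le\e^{-n\theta}Z_n$. Thus $g=\e^{-\theta}$ whenever $m<\e^\theta$, and
\begin{equation}\label{eq:solvable}
m(-\varphi(\theta))\le\mu\e^{-\theta},\quad\text{with equality whenever }m(-\varphi(\theta))<\e^\theta .
\end{equation}

\section{Typical largest eigenvalue}\label{sec:eig}

\subsection{The limiting tree}

Join the roots $o,o'$ of two independent random planted trees by an edge. Let $\Pb_\infty$ be the law of the result, conditioned to be infinite. We use two standard facts \cite{BR,Hofstad}: the graph converges locally in probability to its Galton-Watson limit, and the fraction of nodes in its largest component converges to the survival probability. They imply that the largest component, seen from $(X_0,X_1)$ under $P_\pi$, converges locally in probability to $\Pb_\infty$. In particular the tree seen from the walker is a stationary reversible process under $\Pb_\infty$.

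This process is ergodic; see \cite{LPP}. We recall why every event invariant under moving the root is trivial. Condition both planted trees to be infinite. In each, follow a ray by choosing uniformly among the children with infinitely many descendants. The tree becomes a two-sided line with i.i.d.\ decorations, so a shift-invariant event has probability zero or one. Almost every infinite tree has an edge with two infinite sides, and the walk crosses it with positive probability. By stationarity the event is trivial under $\Pb_\infty$ too.

Let $R(x)=\sum_kr(k)x^{k-1}$ and let $q<1$ be its smallest fixed point. Since $R(x)<x$ on $(q,1)$,
\begin{equation}\label{eq:cycle}
\E_\infty[2/k_o]=\frac{2}{1-q^2}\int_q^1R(x)\,\mathrm dx<1 .
\end{equation}
The left side is the limiting ratio of nodes to edges. The largest component therefore contains a cycle w.h.p.

\subsection{Lower bound}

For $u$ bounded above, define a bounded self-adjoint operator on $L^2(\Pb_\infty)$ by
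\[
(\Pc F)(o)=\frac1{k_o}\sum_{y\sim o}\e^{(u_o+u_y)/2}F(y),\qquad \psi_\infty(u)=\log\|\Pc\|.
\]
Here $F(y)$ is $F$ evaluated on the tree rooted at $y$. The operator preserves positivity. Its norm is thus the supremum of $(F,\Pc F)/(F,F)$ over functions $F$ that depend on a finite neighbourhood and lie between two positive constants. Using these as test functions on the graph gives
\begin{equation}\label{eq:lower}
\log\lambda_1(u)\ge\psi_\infty(u)-o(1)\quad\text{w.h.p.}
\end{equation}
As in \eqref{eq:spectral}, we also have
\begin{equation}\label{eq:annealed}
\E_\infty E_o\e^{S_T}\le C\e^{T\psi_\infty(u)}.
\end{equation}

\begin{lemma}\label{lem:lower}
If $u$ is bounded above, then $\psi_\infty(u)\ge\psi_\loc(u)$. If $u$ is bounded, then $\psi_\infty(u)\ge\psi(u)$.
\end{lemma}

\begin{proof}
All three functions commute with the addition of constants. For the first claim it suffices to show that $\psi_\infty(u)<0$ implies $\psi_\loc(u)\le0$.

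Consider finite rooted trees $\tau$ whose nodes carry labels in $\K$, a node with label $k$ having at most $k-1$ children. Each occurs at $o$ with positive $\Pb_\infty$-probability, with the labels as degrees. By \eqref{eq:annealed}, the restriction of $M$ to $\tau$ has spectral radius at most $\e^{\psi_\infty(u)}<1$. The weight $g(\tau)$ of the walks in $\tau$ from the root to itself is therefore at most $\e^{\sup u}/(1-\e^{\psi_\infty(u)})$.

Define $\theta\in\R$ by $\e^{-\theta}=\sup_\tau g(\tau)$. Attach $k-1$ copies of $\tau$ to a new root with label $k$. The new tree has weight $(b_k-(k-1)g(\tau))^{-1}\in(0,\e^{-\theta}]$. Taking the supremum over $\tau$ gives $b_k\ge\e^\theta+(k-1)\e^{-\theta}$ for all $k$, and hence $\psi_\loc(u)\le0$.

For the second claim we may take $u$ delocalised with $\psi(u)=0$, so that $m(u)=1$. Require the planted tree at $o'$ to be infinite, and keep only the walks that stay in the planted tree at $o$. Since $b_zg_z\ge1$,
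\[
\sum_T\E_\infty E_o\e^{S_T}\ge(1-q)\,\E\sum_zb_z\prod_{y\le z}g_y\ge(1-q)\sum_n\E Z_n=\infty .
\]
By \eqref{eq:annealed}, $\psi_\infty(u)\ge0$.
\end{proof}

\subsection{Upper bound}

We have $\lambda_1(u)=\max_w(w,Aw)/\sum_xb_xw_x^2$. Suppose first that $\theta=\theta(u)\le0$. We use an orientation bound in the spirit of \cite{Hayes}. A connected graph with a cycle can be oriented so that every node has an outgoing edge. For each edge $x\to y$,
\begin{equation}\label{eq:amgm}
2w_xw_y\le\e^\theta w_x^2+\e^{-\theta}w_y^2 .
\end{equation}
Summing and using $\e^\theta\le\e^{-\theta}$ gives $(w,Aw)\le\sum_xk_x\e^{\varphi_{k_x}(\theta)}w_x^2$. Thus w.h.p.
\begin{equation}\label{eq:orient}
\log\lambda_1(u)\le\psi_\loc(u)\qquad\text{if }\theta(u)\le0 .
\end{equation}
This argument needs $u$ only to be bounded above.

The case $\theta(u)>0$ rests on the following estimate, proved in Appendix \ref{app}.

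\begin{proposition}\label{prop:finite}
Let $u$ be strictly $\omega$-admissible and let $\rho>\max\{m(u),1/\omega\}$. Then
$\sum_{T\ge0}E_\pi[\e^{S_T}\rho^{-D_T}]$
is bounded in probability as $N\to\infty$.
\end{proposition}

If $\theta(u)>0$ and $t>\psi(u)$, then $u-t$ is strictly admissible and $m(u-t)<1$. Apply the proposition to $u-t$ with $\rho=1$. The sum is finite w.h.p., so $\lambda_1(u-t)<1$ by the Perron-Frobenius theorem. Together with \eqref{eq:lower}, \eqref{eq:orient} and Lemma \ref{lem:lower}, this proves the first assertion of Theorem \ref{thm:main}. It also shows that $\psi_\infty=\psi$.

\section{Large deviations on all time scales}\label{sec:ldp}

The upper bound under $P_\pi$ follows from \eqref{eq:spectral} and Chernoff's inequality, by covering the compact range of $C_T$ with finitely many small balls. Markov's inequality transfers it to $P_x$ for most $x$.

For the lower bound we use a change of measure of Donsker-Varadhan type \cite{DV}. In this part we assume only $|f(k)|\le Ck$. A \emph{local conductance} is a bounded symmetric function $\kappa(o,o')\ge0$ of a finite neighbourhood of the root edge, with $\E_\infty\kappa=1$. Put
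\[
\bar\kappa(x)=\frac1{k_x}\sum_{y\sim x}\kappa(x,y),\qquad
a(\kappa)=\E_\infty[\kappa f(k_o)],\qquad
H(\kappa)=\E_\infty\Big[\kappa\log\frac{\kappa(o,o')}{\bar\kappa(o)}\Big].
\]
The map $a$ is linear, and $H$ is nonnegative and convex with $H(1)=0$. Hence
\[
\tilde I(a)=\inf\{H(\kappa):a(\kappa)=a\}
\]
is convex.

\begin{lemma}\label{lem:ldp}
For every $T_N\to\infty$, the lower bound of the LDP holds with rate $\tilde I$. Moreover, if $u$ is bounded above and $|u_k|\le Ck$, then
\begin{equation}\label{eq:var}
\sup_\kappa\big\{\E_\infty[\kappa u_o]-H(\kappa)\big\}\ge\psi_\infty(u).
\end{equation}
\end{lemma}

\begin{proof}
Let $O$ be open and $a(\kappa)\in O$. Replacing $\kappa$ by $(1-\eta)\kappa+\eta$ does not increase $H$, so we may assume that $\kappa$ is bounded away from zero. Let $Q$ be the walk with transition probabilities $\kappa(x,y)/(k_x\bar\kappa(x))$. It is reversible for $\bar\kappa\,\Pb_\infty$. It is ergodic, since an invariant function is constant across edges. Therefore, as $T_0\to\infty$,
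\begin{equation}\label{eq:lln}
\frac1{T_0}\sum_{t<T_0}\Big(f(k_{X_t}),\ \log\frac{\kappa(X_t,X_{t+1})}{\bar\kappa(X_t)}\Big)\longrightarrow(a(\kappa),H(\kappa))\quad\text{in }L^1 .
\end{equation}

Define $\kappa$ on the finite graph by the same rule, with $\kappa=1$ where the neighbourhood is not a tree. Start $Q$ from its stationary law, which is comparable to $\pi$. For fixed $T_0$, the $L^1$ error in \eqref{eq:lln} converges in probability to its value on the tree. This follows from local convergence and the uniform integrability of the degree under $\pi$.

Now cut $[0,T)$ into blocks of length $T_0$. By stationarity and the triangle inequality, the $L^1$ error at time $T$ is at most the error at time $T_0$ plus $O(T_0/T)$. It therefore tends to zero in probability for \emph{any} $T_N\to\infty$. For all $x$ outside a set of $\pi$-measure $o(1)$, the walk $Q$ started at $x$ then has probability at least $1/2$ that $C_T\in O$ and that the second average in \eqref{eq:lln} is at most $H(\kappa)+\epsilon$. That average is $T^{-1}\log(\mathrm dQ_x/\mathrm dP_x)$, so
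\[
P_x(C_T\in O)\ge\tfrac12\e^{-T(H(\kappa)+\epsilon)} .
\]
Averaging over $x$ gives the bound for $P_\pi$.

To prove \eqref{eq:var}, take a local $F$ lying between two positive constants and set
\[
\kappa(x,y)=\frac{F(x)F(y)\,\e^{(u_x+u_y)/2}}{(F,\Pc F)},\qquad\text{so that}\qquad \bar\kappa=\frac{F\,\Pc F}{(F,\Pc F)} .
\]
The symmetry of $\kappa$ and Jensen's inequality give
\[
\E_\infty[\kappa u_o]-H(\kappa)=\E_\infty\Big[\bar\kappa\log\frac{\Pc F}{F}\Big]\ge-\log\E_\infty\Big[\bar\kappa\frac{F}{\Pc F}\Big]=\log\frac{(F,\Pc F)}{(F,F)} .
\]
Now take the supremum over $F$.
\end{proof}

By \eqref{eq:var}, the Legendre transform of $\tilde I$ is at least $\Psi$. Since $\tilde I$ is convex and nonnegative, its lower semicontinuous envelope is its double Legendre transform, which is at most $I$. Thus $\inf_O\tilde I\le\inf_OI$ for every open $O$. This completes the proof of Theorem \ref{thm:main}.

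\section{The dynamical phase transition}\label{sec:dpt}

\subsection{Order of the transition}

At a critical point there is a direction in which one branch is flat and the other is not.

\begin{lemma}\label{lem:xi}
Let $u$ be critical with $\psi(u)=0$. There is a bounded $\xi$ such that $\gamma\cdot\xi>0$ and $|\psi_\loc(u+\eta\xi)|\le\eta^2/2$ for all small $\eta$.
\end{lemma}

\begin{proof}
Let $\theta=\theta(u)$, so that $u_k+\varphi_k(\theta)\le0$ for all $k$. Since $\psi_\loc$ is convex and vanishes at $u$, it is enough to prove the upper bound on $\psi_\loc(u+\eta\xi)$ for both signs of $\eta$.

If $u_j+\varphi_j(\theta)<0$ for some $j$, let $\xi$ be the indicator of $j$. Then $\psi_\loc(u+\eta\xi)\le0$ for small $\eta$, and $\gamma\cdot\xi=\gamma_j>0$.

Otherwise $u=-\varphi(\theta)$, and we let $\xi=\varphi'(\theta)$. Inserting $\theta-\eta$ in \eqref{eq:psiloc} gives $\psi_\loc(u+\eta\xi)\le\eta^2/2$. Since $m(u)=1$, \eqref{eq:solvable} forces $\e^\theta=\mu$. It then gives $m(-\varphi(\theta'))=\mu\e^{-\theta'}$ for all $\theta'$ near $\theta$. Comparing with \eqref{eq:grad}, we find $\gamma\cdot\xi=1$.
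\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
We start with (b), normalising $\psi(u)=0$. By continuity of $\theta(\cdot)$, Lemma \ref{lem:grad} applies to $u+\eta\xi-t$ whenever $t\ge\psi_\loc(u+\eta\xi)$ and $t=O(\eta)$. It gives
\[
\sigma_*\log m(u+\eta\xi-t)=\eta\,\nu_*\cdot\xi-t+o(\eta).
\]
Together with \eqref{eq:psi}, this is \eqref{eq:corner}. For the direction of Lemma \ref{lem:xi}, the one-sided derivatives are $0$ and $\nu_*\cdot\xi>0$.

(a) Analyticity follows from Lemma \ref{lem:m} and the implicit function theorem, since $\partial_t\log m(u-t)\le-1$. The set of localised tilts is open by Lemma \ref{lem:grad}, so a boundary point with $\theta(u)>0$ is critical. Conversely, if $u$ is critical and $\xi$ is as in Lemma \ref{lem:xi}, then $\psi>\psi_\loc$ at $u+\eta\xi$ for small $\eta>0$.

(c) We have $\psi_\loc(0)=\log(2\sqrt{\kmin-1}/\kmin)<0=\psi(0)$. By (a) and (b), the boundary of the delocalised set lies in the set $\Sigma$ where $\psi$ is not differentiable. For a convex function on a Euclidean space, this set is covered by countably many Lipschitz hypersurfaces \cite{Zajicek}.

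At almost every point $u$ of such a hypersurface there is a tangent plane, and the restriction of $\psi$ to the hypersurface is differentiable. All subgradients at $u$ then have the same tangential part, so their differences are normal to the plane. Suppose that $u\in\Sigma$ is such a point and that the radial derivative of $\psi$ does not jump at $u$. Then $u$ is orthogonal to a nonzero normal vector, so the Jacobian of $u\mapsto u/|u|$ on the hypersurface vanishes there. By the area formula, these points and the exceptional null set project onto a null subset of the unit sphere. Almost every line through the origin avoids them.

(d) If $\kmin\le2$, then $\psi_\loc(0)=0$. As $f=-\varphi'(0)$, the argument of Lemma \ref{lem:xi} gives $\psi(sf)\ge\psi_\loc(sf)\ge-s^2/2$. The left derivative at zero is therefore at most zero. By \eqref{eq:annealed} and Jensen's inequality, $\psi(sf)\ge s\,\E_\infty f(k_o)$. The right derivative is therefore positive by \eqref{eq:cycle}.
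\end{proof}

\subsection{Localisation of the top eigenvector}

\begin{proof}[Proof of Theorem \ref{thm:phases}(a)]
Let $u$ be delocalised, and choose $\epsilon>0$ with $(1+\epsilon)\e^{\psi_\loc(u)}<\e^{\psi(u)}$. Let $\kmax=\max\K$. For $n\le\delta N$ with $\delta$ small, the probability in the configuration model that some $n$ nodes span more than $(1+\epsilon)n$ edges is at most
\[
\binom Nn2^{\kmax n}\Big(\frac{2\kmax n}{N}\Big)^{(1+\epsilon)n}\le\big[C(n/N)^\epsilon\big]^n .
\]
For small $\delta$ the sum over $n\le\delta N$ tends to zero, so w.h.p.\ there is no such set. This remains true after conditioning on simplicity \cite{Janson}.

Let $|U|\le\delta N$. By the fractional form of Hall's theorem, each edge inside $U$ can divide a unit mass between its endpoints so that no node receives more than $1+\epsilon$. Average \eqref{eq:amgm} over the two orientations of the edge, giving $x\to y$ the mass received by $x$. With $\theta=\theta(u)>0$, the coefficient of $w_x^2$ in the sum is at most
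\[
k_x\e^{-\theta}+(1+\epsilon)(\e^\theta-\e^{-\theta})\le(1+\epsilon)\,\e^{\psi_\loc(u)}b_x .
\]
Hence the restriction $J_U$ has norm at most $(1+\epsilon)\e^{\psi_\loc(u)}$, which w.h.p.\ is below $\lambda_1$ by a fixed amount.

Let $U_K=\{x:\sqrt Nv_x>K\}$ and $y(K)=\sum_{x\in U_K}v_x^2$. For $K\ge\delta^{-1/2}$ we have $|U_K|\le\delta N$. The eigenvalue equation gives $v_x\le C_0v_{x'}$ for neighbours $x,x'$, with some $C_0>1$. So all neighbours of $U_K$ lie in $U_{K/C_0}$. Restricting $Jv=\lambda_1v$ to $U_K$ now yields
\[
(\lambda_1-\|J_{U_K}\|)^2\,y(K)\le\lambda_1^2\,[y(K/C_0)-y(K)] .
\]
Thus $y(K)\le\frac{C}{1+C}\,y(K/C_0)$, and iteration gives $y(K)\le CK^{-\chi'}$ for some $\chi'>0$. Any set $U$ has mass at most $K^2|U|/N+y(K)$. The choice $K=(N/|U|)^{1/4}$ proves the first claim.

Now let $u$ be localised with $\psi(u)=0$, so that $m(u)<1$. By \eqref{eq:walksum} and \eqref{eq:growth}, the series $\sum_T\E_\infty E_o\e^{S_T}$ converges, so its terms tend to zero. For odd $T$, the identity in \eqref{eq:spectral} gives
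\[
E_\pi\e^{S_T}\ge C^{-1}\lambda_1^{T-1}\zeta^2,\qquad \zeta=N^{-1/2}\sum_xv_x .
\]
Let $N\to\infty$ and then $T\to\infty$. Since $\lambda_1\to1$, we obtain $\zeta\to0$ in probability. For $K=\zeta^{-1/2}$, the set $U_K$ has at most $\zeta N$ nodes and its complement has mass at most $\zeta^{1/2}$.
\end{proof}

\subsection{Phase coexistence along trajectories}

\begin{proof}[Proof of Theorem \ref{thm:phases}(b)]
Normalise $\psi(u)=0$. By Theorem \ref{thm:main} applied to $L_T$, the conditioning event has probability at least $\exp[-T(u\cdot\nu+o(1))]$. Let $u'$ be strictly $\omega'$-admissible and $\rho>\max\{m(u'),1/\omega'\}$. For $\sigma'\in[0,1]$, Proposition \ref{prop:finite} gives w.h.p.
\[
\frac1T\log P_\pi\big(|L_T-\nu|<\delta,\ |D_T/T-\sigma'|<\delta'\big)\le-u'\cdot\nu+\sigma'\log\rho+C(\delta+\delta')+o(1).
\]
By compactness of $[0,1]$, it suffices to find, for each $\sigma'\ne\sigma$, a pair $(u',\rho)$ with
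\begin{equation}\label{eq:gain}
(u'-u)\cdot\nu-\sigma'\log\rho>0 .
\end{equation}

If $u$ is localised, fix $\rho<1$ close to one and take $u'=u-\eta$ with $\eta>0$ small. Then \eqref{eq:gain} holds for any given $\sigma'>0$.

In the other two cases $m(u')$ will be close to one, so $\rho$ can be taken arbitrarily close to $m(u')$. If $u$ is delocalised, take $u'=u+\eta$. By \eqref{eq:grad}, the left side of \eqref{eq:gain} is $\eta(1-\sigma'/\sigma_*)+o(\eta)$. For $\sigma'\ne\sigma_*$ this is positive for one sign of $\eta$.

If $u$ is critical, \eqref{eq:corner} shows that $\partial\psi(u)$ is the convex hull of $\nu_*$ and $\partial\psi_\loc(u)$. The direction $\xi$ of Lemma \ref{lem:xi} is orthogonal to $\partial\psi_\loc(u)$. Hence $\nu\cdot\xi=\alpha\sigma_*\,\gamma\cdot\xi$, which determines $\alpha$. The tilt $u'=u+\eta\xi-\eta^2$ is strictly admissible, and the left side of \eqref{eq:gain} is
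\[
\eta\,(\gamma\cdot\xi)(\alpha\sigma_*-\sigma')+o(\eta).
\]
For $\sigma'\ne\alpha\sigma_*$ this is again positive for one sign of $\eta$.
\end{proof}

\section{Applications}\label{sec:app}

The first two subsections prove Theorem \ref{thm:degree}. In them $f(k)=k$ and $\Psi_\loc(s)=\psi_\loc(sf)$.

\subsection{Erd\H{o}s-R\'enyi graph: mean degree}

Here $\K=\{1,2,\dots\}$. For $s\le0$ define $\theta\le0$ by $\e^{-2\theta}=2\e^{-s}-1$. The function
\[
k\mapsto sk+\varphi_k(\theta)=sk+\log\Big(\e^{-\theta}-\frac{\e^{-\theta}-\e^\theta}{k}\Big)
\]
is concave, and equals $s+\theta$ at both $k=1$ and $k=2$. Its maximum over $\K$ is thus $s+\theta$. Since $\varphi_1$ is increasing and $\varphi_2$ is decreasing on $(-\infty,0]$, this $\theta$ is the minimiser in \eqref{eq:psiloc}. The tilt $sf$ is bounded above, so \eqref{eq:lower}, Lemma \ref{lem:lower} and \eqref{eq:orient} give $\Psi(s)=\psi_\infty(sf)=s+\theta$.

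For $s>0$, compare $sf$ with the smaller bounded tilt $u_k=s\min(k,K)$, where $K\ge2$. Averaging the terms $k=1$ and $k=K$ in \eqref{eq:psiloc} gives $\psi_\loc(u)\ge(s+sK-\log2)/2$. Letting $K\to\infty$ shows that $\Psi(s)=\infty$.

For $s<0$ we have $\Psi'(s)=1+1/(2-\e^s)$. Solving $\Psi'(s)=a$ gives $\e^s=(2a-3)/(a-1)$, and the Legendre transform of $\Psi$ is the stated function $I$. As $I$ is nonincreasing, the upper bound of the LDP needs only Chernoff's inequality with $s\le0$, which follows from \eqref{eq:spectral}. For the lower bound, apply \eqref{eq:var} to $sf$ when $s\le0$ and to the truncated tilts when $s>0$. The Legendre transform of $\tilde I$ is then at least $\Psi$, and we conclude as in Section \ref{sec:ldp}. This proves (a).

\subsection{Minimal degree at least three: mean degree}

For $s\le0$ and $\theta\ge0$, the quantity $sk+\varphi_k(\theta)$ is nonincreasing in $k$. Hence $\Psi_\loc$ is the affine function displayed in (b) for all $s\le0$. All slopes of $\Psi$ are at least $\kmin$, so $\Psi-\Psi_\loc$ is nondecreasing on $(-\infty,0]$. It is positive at zero.

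For the tilt $sf-\Psi_\loc(s)$ we have $\omega=\sqrt{\kmin-1}$ and $b_{\kmin}=2\omega$, while the other $b_k$ diverge as $s\to-\infty$. The bound on $m$ in \eqref{eq:growth} therefore tends to $r(\kmin)\sqrt{\kmin-1}<1$. So, among $s\le0$, we have $\Psi=\Psi_\loc$ exactly on an interval $(-\infty,s_-]$ with $s_-<0$. By Theorem \ref{thm:order}, $s_-f$ is critical and the right derivative there is $\sum_kk\nu_*(k)$. This exceeds $\kmin$, because $\nu_*$ has full support and the hypothesis forces $|\K|\ge2$. This proves (b).

For (c), let
\[
s(\theta)=\frac{\varphi_{k_1}(\theta)-\varphi_{k_2}(\theta)}{k_2-k_1},\qquad \theta_i=\tfrac12\log(k_i-1).
\]
The function $s(\theta)$ is increasing, with $s(0)=0$ and $s(\log\mu)=s_+$. The assumptions give $\theta_1<\log\mu\le\theta_2$. The tilt $s(\theta)f$ equals $-\varphi(\theta)$ up to a constant. For $\theta\in[\theta_1,\theta_2]$ its minimiser in \eqref{eq:psiloc} is $\theta$, because $\varphi_{k_1}'(\theta)\ge0\ge\varphi_{k_2}'(\theta)$. By \eqref{eq:solvable}, it is delocalised exactly when $\theta<\log\mu$, and critical when $\theta=\log\mu$.

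For $s\le s(\theta_1)$ the slope of $\Psi_\loc$ is $k_1$, and for $s\ge s(\theta_2)$ it is $k_2$. The slopes of $\Psi$ lie in $[k_1,k_2]$. Hence $\Psi>\Psi_\loc$ on $[0,s(\theta_1)]$ and $\Psi=\Psi_\loc$ on $[s(\theta_2),\infty)$. Finally, $f$ and the constants span $\R^\K$. The corner given by Theorem \ref{thm:order}(b) is therefore a jump of $\Psi'$ at $s_+$. \qed

\subsection{Adjacency matrix}

For finite $\K$, the tilt $u_k=\log k$ gives $M=A$ and $\e^{\psi_\loc}=2\sqrt{\kmax-1}$. Theorem \ref{thm:main} thus confirms the criterion of \cite{Kabashima,Susca} for the top adjacency eigenvalue whenever it has a solution above this value. Otherwise the limit is $2\sqrt{\kmax-1}$.

The example of \cite{Susca} with Poisson$(4)$ degrees truncated at $\kmax=16$ is of the second kind. Let $j=k-1$ with $k\sim r$. At the edge, \eqref{eq:growth} gives
\[
m\le\sqrt{15}\;\E\frac{j}{30-j}\le\sqrt{15}\;\E\Big[\frac j{30}+\frac{j^2}{450}\Big]\le\sqrt{15}\Big(\frac4{30}+\frac{20}{450}\Big)<0.7 .
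\]
So $\lambda_1\to2\sqrt{15}\approx7.746$ and the top eigenvector localises. The value $5.254$ found in \cite{Susca} is not the limit as $N\to\infty$. This does not conflict with the diagonalisations reported there, since the large regular subtrees responsible for the limit are far too rare to appear at simulated sizes.

\section{Conclusions}\label{sec:concl}

The large deviations of degree observables on sparse random graphs result from a competition between a cavity branch and the explicit branch \eqref{eq:psiloc}. For bounded degrees, all at least three, the conditioned walk moves at positive speed on the first branch and has zero speed on the second. The cavity branch reaches the other one with its speed still positive. This produces the corner in the generating function and the lever rule. For the mean degree on E-R graphs the transition is at zero tilt, so a crossover observed at nonzero tilt is a finite-size effect.

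We have not determined the finite-size rounding of the transition, or the top eigenvector exactly at a critical tilt. Nor have we found the subexponential cost of the fluctuations for which $I$ vanishes. These questions remain open here.

\appendix

\section{The non-backtracking recursion on a finite graph}\label{app}

We prove Proposition \ref{prop:finite}. We may work in the configuration model, whose probability of being simple is bounded away from zero under our assumptions \cite{Janson}. A half-edge $e$ at a node $x$ defines a planted tree, formed by the non-backtracking walks from $x$ that do not start through $e$. Let $Z_n(e)$ be the value of \eqref{eq:cav} at its root. The largest component contains a positive fraction of the half-edges w.h.p. By \eqref{eq:walksum}, it suffices to show that
\begin{equation}\label{eq:goal}
\text{the average over all $e$ of }\ \sum_n\rho^{-n}Z_n(e)\ \text{ is bounded in probability.}
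\end{equation}
Fix $\rho_0$ with $\max\{m(u),1/\omega\}<\rho_0<\rho$, and let $u+\delta$ be $\omega$-admissible.

\paragraph{Step 1: local upper bounds for the fields.}
Let $\bar g^{(j)}_x$ be the $j$-th iterate of the first recursion in \eqref{eq:cav}, started from the constant $1/\omega$. It depends only on the degrees of generations $0,\dots,j-1$ below $x$. We have $g_x\le\bar g^{(j)}_x\le1/\omega$, and strict admissibility gives $k_x\bar g_x^{(j)}\le C$ for $j\ge1$. In particular $Z_{n+1}\le CZ_n$.

The quantity $\bar g^{(j)}_x$ is a power series with nonnegative coefficients in the variables $1/b_y$ and the initial values. The terms free of initial values sum to at most $g_x$. The other terms have degree at least $j$ in the $1/b_y$, and their sum stays below one when $u$ is replaced by $u+\delta$. Thus $\bar g_x^{(j)}-g_x\le\e^{-\delta j}$. One more iteration gives
\begin{equation}\label{eq:ratio}
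\bar g^{(j+1)}_x\le(1+C\e^{-\delta j})\,g_x .
\end{equation}

\paragraph{Step 2: an exponential moment on the tree.}
For a node $z$ of generation $n$ with ancestors $x_0,\dots,x_{n-1}$, put
\[
Y_z=\rho_0^{-n}\prod_{i<n}\bar g^{(n-i)}_{x_i}.
\]
Then $Y_z\le1$ and $\sum_zY_z\le C^n$. By \eqref{eq:ratio} and \eqref{eq:growth}, $\E\sum_zY_z\le C(m(u)/\rho_0)^n$. Fix $n$ so that this is at most $1/4$. Now replace $r$ by the empirical law $r_N$ of the degree at a uniform half-edge. Since $r_N\to r$ in total variation, $\E\sum_zY_z\le1/2$ for large $N$.

Define $W_0=1$ and $W_{j+1}=\sum_zY_zW_j(z)$, where $W_j(z)$ is computed in the subtree of $z$. These subtrees are independent of each other and of the $Y_z$. The variable $W_j$ depends only on the first $jn$ generations, and
\[
\E W_j\le1,\qquad Z_i\le C\rho_0^{\,i}\,W_{\lfloor i/n\rfloor}.
\]
Choose $t_0>0$ such that $t_0\sum_zY_z\le1$ always. We claim that $\E\e^{tW_j}\le\e^t$ for all $j$ and all $t\in[0,t_0]$. This holds for $j=0$. Using $Y_z\le1$ and $\e^x\le1+2x$ on $[0,1]$, the induction step is
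\[
\E\e^{tW_{j+1}}\le\E\exp\Big(t\sum_zY_z\Big)\le1+t\le\e^t .
\]
Consequently $\Pb(W_j>C\log N)\le N^{-2}$ for a suitable $C$, uniformly in $j$.

\paragraph{Step 3: half-edges that see a tree.}
Let $\ell=\lceil(\log\log N)^2\rceil$. An exploration to depth $\ell+2$ involves $N^{o(1)}$ half-edges. A \emph{collision} occurs when a half-edge is matched to a node already discovered. One collision has probability at most $N^{-1+o(1)}$, and two have probability at most $N^{-2+o(1)}$. So w.h.p.\ every ball of radius $\ell+1$ contains at most one cycle. This is the tangle-free property used in \cite{Bordenave}.

Call $e$ \emph{$i$-good} if generations $0,\dots,i$ of its planted tree are revealed without a collision. For a uniform $e$ and $i\le\ell$, each collision-free outcome has at most twice the probability that it has in the tree with degree law $r_N$. Step 2 therefore gives
\begin{equation}\label{eq:goodmean}
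\E[Z_i(e);\ e\text{ is $i$-good}]\le C\rho_0^{\,i}.
\end{equation}
By a union bound it also gives that, w.h.p., $Z_i(e)\le C\rho_0^{\,i}\log N$ for all $i\le\ell$ and all $i$-good $e$.

\paragraph{Step 4: all half-edges.}
Fix $e$ and $i\le\ell$. Call a node of generation $j\le i$ in the tree of $e$ \emph{bad} if the half-edge through which it is entered is not $(i-j)$-good. Nodes of generation $i$ are never bad.

The non-backtracking walk leading to a bad node can be continued forever inside the ball of radius $\ell+1$, by going on to the cycle and circling it. A graph with one cycle has at most two infinite non-backtracking walks from a given node. Hence each generation has at most two bad nodes. Split each path contributing to $Z_i(e)$ at its first node that is not bad, and use $g\le1/\omega<\rho_0$ before that node. W.h.p., for all $e$ and all $i\le\ell$,
\begin{equation}\label{eq:all}
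Z_i(e)\le\sum_{j=0}^i(2\log N)\,\omega^{-j}\,C\rho_0^{\,i-j}\log N\le(\log N)^3\rho_0^{\,i}.
\end{equation}

\paragraph{Step 5: summation.}
The sequence $\max_eZ_i(e)$ is submultiplicative. For $i\ge\ell$, \eqref{eq:all} therefore gives
\[
\max_eZ_i(e)\le\big[(\log N)^{6/\ell}\rho_0\big]^i=(\rho_0+o(1))^i .
\]
These terms contribute $o(1)$ to \eqref{eq:goal}. For $i<\ell$, the $i$-good half-edges contribute a quantity with bounded expectation, by \eqref{eq:goodmean}. The other half-edges form a fraction at most $N^{-1/2}$ w.h.p., so by \eqref{eq:all} they contribute $o(1)$. This proves \eqref{eq:goal}. \qed

\end{document}
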